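\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Heavy Least Squares: polynomial-time regression at the Gaussian rate under heavy-tailed noise and arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian noise, least squares has prediction error of order $d/n$ for every design matrix. Under very heavy tails, fast robust methods are known to reach this rate only for restricted designs, which exclude basic models such as fixed effects with few observations per unit. We show that these restrictions are unnecessary. Our estimator, Heavy Least Squares, applies a data augmentation and soft-thresholding step along a ladder of thresholds, and costs a polylogarithmic number of ordinary least squares fits. The errors are independent and symmetric, with unknown laws and a finite moment of some order $\alpha>0$, so they need not have a mean. If every leverage is at most a small constant times $\alpha$, the mean squared prediction error is $O(d/n)$, with no logarithmic factor. The condition is sharp up to that constant, since leverage $\alpha$ can make the risk of every estimator infinite. If the leverages tend to zero, however slowly, one further step with the Student loss attains the exact minimax constant under Student noise. Finally, after a polynomial-time reweighting of the rows, the rate $d/n$ holds in truncated squared loss for every fixed design and for every distribution of the covariates.
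\end{abstract}

Keywords: robust regression; heavy-tailed noise; leverage; soft-thresholding; distribution-free bounds

\section{Introduction}
\label{sc_intro}

Least squares owes much of its usefulness to a guarantee that asks nothing of the design. Let $y=X\beta^*+\epsilon$, where $X\in\R^{n\times d}$ has rank $d$ and the errors are independent and centred with variance $\sigma^2$. Then
$$
\frac1n\,\E\|X(\widehat\beta^{\rm ls}-\beta^*)\|_2^2=\frac{\sigma^2d}{n}.
$$
For Cauchy errors the left side is infinite, and the usual remedy is a robust loss. A recent example is the Heavy Lasso of Mai \cite{mai}, which penalizes the Student loss $\log(1+r^2/\nu)$ and is computed by data augmentation and soft-thresholding. That paper aims at the Gaussian rate under deterministic conditions on the design, with an algorithm hardly more expensive than its Gaussian counterpart. Its most striking simulations use Cauchy noise, which its theory does not cover.

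The difficulty is that a robust loss has curvature only where the residuals are small. If some direction of the model is carried by a few rows, outliers in those rows leave it undetermined, and the resulting error spills into other rows. The curvature inequality used in \cite{mai} is quoted from \cite{loh} and holds only near $\beta^*$. Some further condition is in fact needed in Theorem 1 of \cite{mai}. Comparing the objective at the minimizer and at zero gives $\lambda\|\widehat\beta\|_1=O(\log\|\beta^*\|_1)$ as $\|\beta^*\|_1\to\infty$, so the bound cannot be uniform in $\beta^*$.

This difficulty is already present without a penalty, and the literature avoids it by restricting the design. Let $h$ be the largest leverage. The classical theory of M-estimators, begun by Huber \cite{huber73}, requires conditions such as $hd\to0$ \cite{yohai} or $hn^{1/3}(\log n)^{2/3}\to0$ \cite{mammen}, or conditions modelled on i.i.d.\ rows \cite{portnoy}. D'Orsi, Novikov and Steurer \cite{dns} obtain the rate $d/n$ for the Huber loss with no moment assumption when the design is \emph{well spread}, meaning that no vector of the column space is concentrated on $O(d)$ coordinates. Chen and d'Orsi \cite{chen} show that estimation without moments is impossible on some designs that are not well spread. They ask whether it is possible, and possible efficiently, on others.

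Results for arbitrary designs give up something else. The $\rho$-estimators of \cite{bbs} attain $d/n$ in Hellinger loss up to a logarithm, but no polynomial-time algorithm is known for them. The efficient distribution-free method of \cite{dkpt} tolerates more general noise than we do, but needs bounded covariates and coefficients and does not reach the parametric rate. The distribution-free bounds of \cite{mvz,tlsj} need a moment of order greater than one.

In this work, we show that one can have all three: arbitrary designs, polynomial time and the exact Gaussian order, for symmetric noise with any fractional moment. To our knowledge this is the first such result. The main theorem replaces spreadness over $d$ coordinates by a \emph{constant} bound on the leverage, which only forbids concentration on a bounded number of coordinates. It answers the question of \cite{chen} for these designs and this class of noise. A final step with the loss of \cite{mai} gives the optimal constant, and reweighting the rows removes the leverage condition. We treat the unpenalized problem and make no claim about variable selection with more covariates than observations.

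Several ingredients are borrowed. The augmentation step is Huber's method of modified residuals \cite{hr}; see also \cite{she}. Decreasing thresholds were used on random designs in \cite{suggala}, and one-step corrections are studied in \cite{bickel}. Weights that cap the leverage were shown to exist in \cite{cohen}, and a related rescaling is used for robust regression in \cite{dpt}. The proofs use Maurey's sampling method \cite{pisier}, Gaussian smoothing as in \cite{oliveira}, and a barrier argument in the spirit of \cite{sv}. The new elements are the way the thresholds are combined and Lemma \ref{lm_focus}, which shows that a random set of outliers cannot be used to create large errors at other rows.

Section \ref{sc_model} introduces the method and states the guarantees. Section \ref{sc_algo} gives the algorithm, Section \ref{sc_app} treats an example, and Section \ref{sc_concl} concludes. All proofs are in Appendix \ref{sc_proof}.

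\section{Problem and Method}
\label{sc_model}

\subsection{Model and Method}

We observe
\begin{equation}
\label{eq_model}
y_i=x_i^\top\beta^*+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $n\ge2$ and $\beta^*\in\R^d$ is arbitrary. Unless stated otherwise, the design $X$ with rows $x_i^\top$ is deterministic. Let $V$ be its column space and $P$ the orthogonal projection onto $V$. The leverages are $\ell_i=P_{ii}$, and $h=\max_i\ell_i$. We take $X$ to have rank $d$; for a smaller rank, $d$ may be replaced by the rank. We write $\|\cdot\|$ for the Euclidean norm.

Clipping and soft-thresholding act on vectors coordinatewise:
$$
\psi_\tau(t)=\operatorname{sign}(t)\min(|t|,\tau),\qquad \cS_\tau(t)=t-\psi_\tau(t).
$$
Given current fitted values $f\in\R^n$ and a level $\tau$, define the \emph{augmented fit}
\begin{equation}
\label{eq_fit}
F_\tau(f)=P\big(y-\cS_{4\tau}(y-f)\big)=P\big(f+\psi_{4\tau}(y-f)\big)
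\end{equation}
and the \emph{repair step}
\begin{equation}
\label{eq_repair}
f\leftarrow f+\cS_{\tau/2}\big(F_\tau(f)-f\big).
\end{equation}
Fix a tuning parameter $K>0$. A \emph{sweep} applies \eqref{eq_repair} at the levels $\tau=2^LK,\dots,2K,K$, for a large enough $L$, and returns $F_K(f)$. The \textbf{Heavy Least Squares} estimator $\widehat\beta$ is obtained by starting from ordinary least squares and running logarithmically many sweeps, as specified in Algorithm \ref{alg}.

\subsection{Intuition on the multiscale sweep}

Large and small thresholds have opposite weaknesses.
\begin{itemize}
\item At a small level the clipped noise has small variance. However, each row can pull the fit only a short distance, so a large error on a few rows survives.
\item At a large level outliers are so rare that they almost never dominate a direction. However, the clipped noise has large variance, and this error is spread over all rows.
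\end{itemize}
The dead zone in \eqref{eq_repair} keeps only the useful part of a large-level fit. It moves a coordinate only when the fit disagrees with it by more than $\tau/2$, so large errors are repaired and the spread-out noise is discarded. By the end of the ladder, coordinates larger than $K$ carry only a small share of the error, and the last fit halves the error up to a term of order $K\sqrt d$.

The same data are reused at every step, so the current error depends on the noise in a complicated way. We treat it as adversarial. What has to be excluded is that errors located on the outliers combine, through $P$, into new large errors elsewhere. This is the role of Lemma \ref{lm_focus}.

\subsection{Theoretical guarantee}

\begin{assume}
\label{as}
For some $\alpha\in(0,1]$ and $\sigma>0$:
\\
(A1): the errors $\epsilon_i$ are independent and symmetric about zero,
\\
(A2): $\E|\epsilon_i|^\alpha\le\sigma^\alpha$ for all $i$.
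\end{assume}

The errors need not be identically distributed or have densities. Student noise with any $\nu>0$ degrees of freedom is covered by taking $\alpha<\nu$. Put $h_\alpha=\alpha/3000$. Below, $K_\alpha$ and $C_\alpha$ depend only on $\alpha$. We have not optimized any constant.

\begin{theorem}
\label{thm_main}
Let Assumption \ref{as} hold, let $h\le h_\alpha$ and let $K\ge K_\alpha\sigma$. Then, for every $\beta^*$,
$$
\frac1n\,\E\|X(\widehat\beta-\beta^*)\|^2\le C_\alpha\frac{K^2d}{n}.
$$
For every input $y$, Algorithm \ref{alg} uses $O\big(\log^2(n+\|y-Py\|/K)\big)$ least squares fits, all with the same design matrix.
\end{theorem}

Theorem \ref{thm_main} allows $d$ to be proportional to $n$, and it allows $V$ to be spanned by vectors with boundedly many nonzero entries. It bounds the mean squared error although the noise may have no mean.

When the leverage is small, the constant can be made optimal. Let $\chi$ be an odd, bounded and Lipschitz score with $\E\chi'(\epsilon_1)\neq0$, and define $\widetilde\beta$ by
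\begin{equation}
\label{eq_onestep}
X\widetilde\beta=X\widehat\beta+\frac{P\chi(y-X\widehat\beta)}{\E\chi'(\epsilon_1)} .
\end{equation}

\begin{theorem}
\label{thm_eff}
Let the errors be i.i.d.\ from a fixed law that has a density and satisfies Assumption \ref{as}. Fix $\chi$ and $K\ge K_\alpha\sigma$. Along any sequence of designs with $h\to0$, uniformly in $\beta^*$,
$$
\E\Big\|X(\widetilde\beta-\beta^*)-\frac{P\chi(\epsilon)}{\E\chi'(\epsilon_1)}\Big\|^2=o(d).
$$
In particular, for $t_\nu$ noise and the Student score $\chi(r)=(\nu+1)r/(\nu+r^2)$,
$$
\frac1n\,\E\|X(\widetilde\beta-\beta^*)\|^2=(1+o(1))\,\frac{\nu+3}{\nu+1}\cdot\frac dn .
$$
\end{theorem}

No relation between $h$ and $d$ is required. The next proposition shows that the leverage condition of Theorem \ref{thm_main} and the constant of Theorem \ref{thm_eff} are the right ones.

\begin{proposition}
\label{pr_lower}
(a) For every $\alpha\in(0,1]$ there are a design with $h\le\alpha$ and a Student noise satisfying Assumption \ref{as} for which every estimator has infinite maximal mean squared prediction error.
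\\
(b) For every design of rank $d$ and $t_\nu$ noise, the minimax mean squared prediction error is at least $\frac{\nu+3}{\nu+1}\cdot\frac dn$.
\end{proposition}

By part (a), a statement about all designs has to exempt a few rows or truncate the loss. Nothing more has to be given up. Let $w\in[0,1]^n$ be the weights of Section \ref{sc_weights}. They depend only on $X$ and $\alpha$, and are computed in polynomial time. Let $\widehat\beta_w$ be Heavy Least Squares applied to the data $(\sqrt{w_i}x_i,\sqrt{w_i}y_i)$ with $K=K_\alpha\sigma$, and put $\Delta=\widehat\beta_w-\beta^*$.

\begin{theorem}
\label{thm_free}
(a) Let Assumption \ref{as} hold. For every design, the set $I=\{i:w_i<1\}$ has at most $4d/h_\alpha$ elements, and $\E\sum_{i\notin I}(x_i^\top\Delta)^2\le C_\alpha\sigma^2d$. Consequently,
$$
\frac1n\,\E\sum_{i=1}^n\min\big\{(x_i^\top\Delta)^2,\sigma^2\big\}\le C_\alpha\frac{\sigma^2d}{n}.
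$$
(b) Let $x_1,\dots,x_n$ be i.i.d.\ from an arbitrary distribution on $\R^d$, and let Assumption \ref{as} hold conditionally on them. For an independent point $x$ from the same distribution,
$$
\E\min\big\{(x^\top\Delta)^2,\sigma^2\big\}\le C_\alpha\frac{\sigma^2d}{n}.
$$
\end{theorem}

Part (b) assumes no moment, small-ball or eigenvalue condition on the covariates and no bound on $\beta^*$. For Student noise, the truncated loss is equivalent to the squared Hellinger distance between the true and fitted laws of the response.

If the errors in (b) are i.i.d.\ and independent of the covariates, symmetry can be dropped. Apply (b) to the differences of consecutive observations, which satisfy Assumption \ref{as} with $2^{1/\alpha}\sigma$ in place of $\sigma$. This gives the same rate for $\E\inf_{b\in\R}\E_x\min\{(x^\top\Delta-b)^2,\sigma^2\}$, that is, for prediction up to an intercept.

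\section{A multiscale soft-thresholding algorithm}
\label{sc_algo}

\subsection{Data augmentation and sweeps}

The vector $\cS_{4\tau}(y-f)$ in \eqref{eq_fit} is an estimate of the outlying part of the noise. Subtracting it gives pseudo-responses, to which ordinary least squares is applied. All other operations take $O(n)$ time per level, and $X$ is factorized only once.

\begin{algorithm}[H]
\caption{Heavy Least Squares}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X$, $y$, threshold $K$
\STATE Set $f^{(0)}=Py$ and $f^{(1)}=\textsc{Sweep}(f^{(0)})$
\STATE Set $T=1+\lceil\log_2(1+n\|f^{(1)}-f^{(0)}\|/K)\rceil$
\FOR{$t=2$ to $T$}
\STATE $f^{(t)}=\textsc{Sweep}(f^{(t-1)})$
\ENDFOR
\STATE \textbf{Output:} the minimum-norm solution $\widehat\beta$ of $X\beta=f^{(T)}$
\medskip
\STATE \textbf{Procedure} $\textsc{Sweep}(f)$:
\STATE Let $L$ be the least nonnegative integer with $2^LK\ge2\|y-f\|$
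\FOR{$\tau=2^LK,\,2^{L-1}K,\dots,K$}
\STATE $f\leftarrow f+\cS_{\tau/2}(F_\tau(f)-f)$
\ENDFOR
\STATE \textbf{Return} $F_K(f)$
\end{algorithmic}
\end{algorithm}

The only tuning parameter is $K$. It requires an upper bound on the scale of the noise and a lower bound on $\alpha$. Overestimating $K$ by a constant factor costs a constant factor in Theorem \ref{thm_main} and nothing in Theorem \ref{thm_eff}.

\subsection{Capping the leverage}
\label{sc_weights}

For $w\in[0,1]^n$ let $A_w=\sum_jw_jx_jx_j^\top$. Call $w$ \emph{$g$-admissible} if
$$
w_ix_ix_i^\top\preceq gA_w\qquad\text{for all }i.
$$
Equivalently, all leverages of the design with rows $\sqrt{w_i}x_i^\top$ are at most $g$.

Let $\Lambda\ge1$ bound the ratio of any two nonzero Gram determinants $\det(X_BX_B^\top)$ of sets $B$ of rows. For a matrix with integer entries of size at most $M$ one may take $\Lambda=(dM^2)^d$, and a rational matrix can be rescaled to this form. Put $\Theta=4n^2\Lambda/h_\alpha$.

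The weights are computed as follows. Start from $w=(1,\dots,1)$. While some row $i$ has weighted leverage above $h_\alpha$, halve $w_i$, and set it to zero if it falls below $\Theta^{-n}$. The procedure stops after at most $n(1+n\log_2\Theta)$ steps, which is polynomial in the size of the input, and its output is $h_\alpha$-admissible. Lemma \ref{lm_weights} shows that it changes few rows.

\section{Application: pairwise comparisons and two-way layouts}
\label{sc_app}

Suppose that $y_{ab}=\beta^*_a-\beta^*_b+\epsilon_{ab}$ is observed on each edge of a $k$-regular graph with $N$ vertices, where $\sum_a\beta_a^*=0$. A bipartite graph gives a two-way fixed effects model. Each vertex yields a vector of $V$ with only $k$ nonzero entries, and $h\ge1/k$. For bounded $k$ and large $N$, the conditions of \cite{yohai,mammen,dns} therefore fail.

The leverage of an edge is its effective resistance. If the second eigenvalue of the Laplacian is at least $\gamma k$, then $h\le2/(\gamma k)$. For $k\ge2/(\gamma h_\alpha)$ and $K=K_\alpha\sigma$, Theorem \ref{thm_main} gives
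$$
\frac1N\,\E\|\widehat\beta-\beta^*\|^2\le C_\alpha\frac{\sigma^2}{\gamma k}.
$$
So a bounded number of comparisons per item suffices, even with Cauchy errors. If $\gamma k\to\infty$, however slowly, Theorem \ref{thm_eff} gives the minimax constant under Student noise.

\section{Conclusion}
\label{sc_concl}

For symmetric noise with any fractional moment, the design-free rate of least squares can be recovered at the cost of polylogarithmically many least squares fits and, if necessary, a reweighting of the rows. The leverage is the only feature of the design that enters the guarantees, and it needs only to be below a constant.

The results are theoretical. The constants are large, and we report no numerical experiments. We do not know whether the variance of every single linear combination of the coefficients can be bounded in the same way by an efficient estimator. Misspecified models and a data-driven choice of $K$ are also left open.

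\appendix
\section{Proofs}
\label{sc_proof}

By scale equivariance we take $\sigma=1$. We use $\sum_i\ell_i=d$, $\sum_jP_{ij}^2=\ell_i$ and $|P_{ij}|\le h$, and the inequalities
\begin{equation}
\label{eq_soft}
|\cS_{a+b}(s+t)|\le|\cS_a(s)|+|\cS_b(t)|\quad(a,b\ge0),\qquad|\cS_a(t)|\le t^2/a\quad(a>0).
\end{equation}
If $\xi$ has independent symmetric entries in $[-1,1]$, then
\begin{equation}
\label{eq_fourth}
\E(P\xi)_i^4\le3\ell_i^2,\qquad\text{so that}\qquad\E\|P\xi\|_4^4\le3hd.
\end{equation}
A random set $O\subset\{1,\dots,n\}$ is called \emph{$q$-sparse} if it contains the indices independently, each with probability at most $q$. We write $e_O$ for the vector $e$ with its entries outside $O$ set to zero, and $\mathcal E(O)=\{e:e=e_O,\ \|e\|_\infty\le1\}$.

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
Put $\mu=X\beta^*$ and $m=4/\alpha$. For $k\ge0$ put
$$
\tau_k=2^kK,\qquad q_k=\tau_k^{-\alpha},\qquad\kappa_k=q_k^{1/15},\qquad O_k=\{j:|\epsilon_j|>\tau_k\}.
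$$
The set $O_k$ is $q_k$-sparse by (A2). Since $h\le\alpha/3000$, the leverage conditions of Lemmas \ref{lm_noise}--\ref{lm_base} below hold. Choose $K_\alpha\ge1$ so large that these lemmas apply to every $q_k$, and that
$$
\sum_{k\ge0}(k+1)\kappa_k\le1/8 .
$$
Let $Z_k$ be the variable given by Lemma \ref{lm_focus} for $O_k$, and $Z_*$ the variable given by Lemma \ref{lm_base} for $O_0$.

We measure errors from $\mu+z$, where $z\in V$ is arbitrary and may depend on the noise. Here we need only $z=0$; the general case is used for Theorem \ref{thm_eff}. Define
\begin{align*}
b_k(z)&=\|\cS_{\tau_k/4}(P\psi_{4\tau_k}(\epsilon-z))\|+2\tau_kZ_k+2\|z\|_4^2/\tau_k,
\qquad b(z)=\sum_{k\ge0}(k+1)b_k(z),\\
\Gamma(z)&=\|P\psi_{4K}(\epsilon-z)\|+2KZ_*+3b(z).
\end{align*}

\noindent Step 1: One augmented fit.
\\
Let $\tau=\tau_k$, $f\in\R^n$ and $u=f-\mu-z$. The functions $g_j(t)=t+\psi_{4\tau}(\epsilon_j-z_j-t)$ are $1$-Lipschitz, and
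$$
v:=F_\tau(f)-\mu-z=P\big(g_j(u_j)\big)_{j\le n}.
$$
Put $e_j=g_j(\psi_{2\tau}(u_j))-g_j(0)$, so that $|e_j|\le\min(|u_j|,2\tau)$. If $|\epsilon_j|\le\tau$ and $|z_j|\le\tau$, then $g_j$ is constant on $[-2\tau,2\tau]$ and $e_j=0$. At most $\|z\|_4^4/\tau^4$ indices have $|z_j|>\tau$, so $\|e-e_{O_k}\|\le2\|z\|_4^2/\tau$. Therefore
\begin{equation}
\label{eq_decomp}
v=P\psi_{4\tau}(\epsilon-z)+Pe_{O_k}+\rho,\qquad\|\rho\|\le\|\cS_{2\tau}(u)\|+2\|z\|_4^2/\tau .
\end{equation}
Lemma \ref{lm_focus}, applied to $e_{O_k}/(2\tau)$, gives $\|\cS_{\tau/4}(Pe_{O_k})\|\le\kappa_k\|u\|+2\tau Z_k$. By \eqref{eq_soft},
\begin{equation}
\label{eq_level}
\|\cS_{\tau/2}(v)\|\le\|\cS_{2\tau}(u)\|+\kappa_k\|u\|+b_k(z).
\end{equation}

\noindent Step 2: One repair step.
\\
After \eqref{eq_repair}, the new error $u'_j$ is the point of $[v_j-\tau/2,v_j+\tau/2]$ closest to $u_j$. Hence
\begin{equation}
\label{eq_update}
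|\cS_\tau(u_j')|\le|\cS_{\tau/2}(v_j)|,\qquad|u_j'|\le\max\{|u_j|,|\cS_{\tau/2}(v_j)|\}.
\end{equation}

\noindent Step 3: One sweep.
\\
Let the sweep start from $f\in V$, with error $u^{\rm in}=f-\mu-z$. At any level $\tau\ge2\|y-f\|$ we have $F_\tau(f)=Py$ and $\|Py-f\|_\infty\le\tau/2$, so the repair step leaves $f$ unchanged. We may thus increase $L$ without changing the output, and assume that $\tau_L\ge\|u^{\rm in}\|_\infty$.

Let $D_k$ be the value of $\|\cS_{\tau_k/2}(v)\|$ at level $k$, with $D_{L+1}=0$. Let $R$ be the largest norm of the error before or after any repair step of the sweep. By \eqref{eq_level} and the first inequality in \eqref{eq_update},
$$
D_k\le D_{k+1}+\kappa_kR+b_k(z),\qquad\text{and so}\qquad\sum_{k=0}^LD_k\le R/8+b(z).
$$
The second inequality in \eqref{eq_update} gives $R\le\|u^{\rm in}\|+\sum_kD_k$. Hence $R\le\frac87(\|u^{\rm in}\|+b(z))$.

The error $u$ that enters the final fit satisfies $\|u\|\le R$ and $\|\cS_{2K}(u)\|\le D_0$. Use \eqref{eq_decomp} with $k=0$, and bound $\|Pe_{O_0}\|\le R/8+2KZ_*$ by Lemma \ref{lm_base}. This gives
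\begin{equation}
\label{eq_contract}
\|\textsc{Sweep}(f)-\mu-z\|\le\|P\psi_{4K}(\epsilon-z)\|+2KZ_*+\frac R4+2b(z)\le\frac12\|u^{\rm in}\|+\Gamma(z).
\end{equation}
This holds simultaneously for all $f\in V$.

\medskip
\noindent Step 4: Iteration.
\\
Let $a_t=\|f^{(t)}-\mu-z\|$. From $a_0\le a_1+\|f^{(1)}-f^{(0)}\|$ and \eqref{eq_contract} we get $a_0-2\Gamma(z)\le2\|f^{(1)}-f^{(0)}\|$. Also, $a_T-2\Gamma(z)\le2^{-T}(a_0-2\Gamma(z))$. By the choice of $T$,
\begin{equation}
\label{eq_master}
\|X(\widehat\beta-\beta^*)-z\|\le2\Gamma(z)+K/n\qquad\text{for every }z\in V.
\end{equation}

\noindent Step 5: The stochastic term.
\\
Take $z=0$. By symmetry and independence, $\E\|P\psi_{4K}(\epsilon)\|^2\le16K^2d$. The vector $\xi=\psi_{4\tau_k}(\epsilon)/(4\tau_k)$ has $\E\xi_j^2\le\E|\xi_j|^\alpha\le q_k$. Since $q_k^m=\tau_k^{-4}$, Lemmas \ref{lm_noise} and \ref{lm_focus} give
\begin{equation}
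\label{eq_moments}
\E\|\cS_{\tau_k/8}(P\psi_{4\tau_k}(\epsilon))\|^2+\tau_k^2\,\E Z_k^2\le C_\alpha\sqrt h\,d/\tau_k^2 .
\end{equation}
Moreover, $\E Z_*^2\le Chd$. Minkowski's inequality gives $\E\Gamma(0)^2\le C_\alpha K^2d$, and \eqref{eq_master} gives the risk bound.

\medskip
\noindent Step 6: Running time.
\\
Let $\rho_0=\|y-Py\|$. By \eqref{eq_fit}, $\|y-F_\tau(f)\|\le\rho_0+\|\cS_{2\tau}(y-f)\|$. The repaired vector $f'$ satisfies $\|\cS_\tau(y-f')\|\le\|y-F_\tau(f)\|$. At the top level $\cS_{2\tau}(y-f)=0$, so a sweep with top index $L$ returns a vector within $(L+2)\rho_0$ of $y$. The next top index is then at most $2+\log_2(L+2)+\log_2(1+\rho_0/K)$. By induction, all top indices are $O(\log(2+\rho_0/K))$. It also follows that $T=O(\log(n+\rho_0/K))$.
\end{proof}

\begin{lemma}
\label{lm_noise}
Let $m\ge1$, $h\le1/(128m)$, and let $q$ be small enough in terms of $m$. If $\xi$ has independent symmetric entries in $[-1,1]$ with $\E\xi_j^2\le q$, then
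$$
\E\|\cS_{1/32}(P\xi)\|^2\le56\sqrt h\,q^md .
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_noise}]
Let $Y=(P\xi)_i$ and $\lambda=64m\log(1/q)$, so that $e^{\lambda h}\le q^{-1/2}$. Since $\cosh t\le1+t^2e^{|t|}/2$, for small $q$,
$$
\E\cosh(\lambda Y)=\prod_j\E\cosh(\lambda P_{ij}\xi_j)\le\exp(\lambda^2\sqrt q\,\ell_i/2)\le1+\ell_i .
$$
For $a,t\ge0$ we have $\cosh(a+t)-1\ge\cosh a\,(\cosh t-1)\ge e^at^2/4$. With $a=\lambda/32$ this gives
$$
\E\cS_{1/32}(Y)^2\le4\lambda^{-2}q^{2m}\ell_i\le q^{2m}\ell_i.
$$
By \eqref{eq_soft} and \eqref{eq_fourth}, the same quantity is at most $3072\,h\ell_i$. Take the geometric mean of the two bounds and sum over $i$.
\end{proof}

In the next lemma, the coefficient of $\|e\|$ tends to zero with $q$ even when $h$ is fixed. This makes the levels of a sweep summable. It would be false without the soft-thresholding, because column $j$ of $P$ has norm $\sqrt{\ell_j}$.

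\begin{lemma}
\label{lm_focus}
Let $m\ge1$, $h\le1/(208m)$, and let $O$ be $q$-sparse, with $q$ small enough in terms of $m$. There is a random variable $Z\ge0$ with $\E Z^2\le C_mhq^md$ such that
$$
\|\cS_{1/8}(Pe)\|\le q^{1/15}\|e\|+Z\qquad\text{for all }e\in\mathcal E(O).
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_focus}]
Put $\delta=1/8$ and $r=q^{1/7}$. Constants $C$ depend only on $m$. Split $P=N+B$, where $N$ keeps the entries of absolute value greater than $r^3$. Both matrices are symmetric. Row $i$ of $N$ has at most $\ell_ir^{-6}$ nonzero entries and $\ell_1$ norm at most $r^{-3}$. Hence the operator norm of $B$ is at most $1+r^{-3}\le2r^{-3}$.

\medskip
\noindent Step 1: The large entries.
\\
Let $A_i=\sum_{j\in O}|N_{ij}|\le r^{-3}$, and let $Y_1^2=\sum_i(A_i-\delta/2)_+^2$. If $A_i>\delta/2$, then $O$ contains at least $k=\lceil\delta/(2h)\rceil\ge13m$ of the nonzero positions of row $i$. This has probability at most $(q\ell_ir^{-6})^k=(r\ell_i)^k\le r^kh\ell_i$. Thus
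$$
\E Y_1^2\le r^{k-6}hd\le hq^md .
$$

\noindent Step 2: Bad rows.
\\
Call row $i$ \emph{bad} if $\sum_{j\in O}B_{ij}^2>r^2\sqrt{\ell_i}$, and \emph{good} otherwise. The sum is at most $\ell_i$, so a bad row has $\ell_i>r^4$ and $r^{-6}\sum_{j\in O}B_{ij}^2>r^{-2}$. The variable $r^{-6}\sum_{j\in O}B_{ij}^2$ is a sum of independent terms in $[0,1]$ with total mean at most $1$. It therefore exceeds $r^{-2}$ with probability at most $\exp(2-r^{-2})$. At most $\sum_i\ell_i^2/r^8\le hd/r^8$ rows have $\ell_i>r^4$. So the number $n_{\rm bad}$ of bad rows satisfies
$$
\E n_{\rm bad}\le hd\,r^{-8}\exp(2-r^{-2}).
$$

\noindent Step 3: A weighted union bound.
\\
Let $\mathcal L$ be the set of vectors in $\delta\mathbb Z^n$ that vanish wherever $\ell_i=0$. With $\eta=hq^{m+1}$, define for $s\in\mathcal L$
$$
c(s)=\sum_{i:s_i\ne0}\log\frac{4s_i^2}{\delta^2\eta\ell_i},\qquad W(s)=\sum_{j\in O}\min\{(Bs)_j^2,1\}.
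$$
We have $\sum_se^{-c(s)}\le\prod_i(1+\eta\ell_i)\le e^{\eta d}$ and $\E e^{W(s)}\le\exp(2q\|Bs\|^2)$. Let
$$
Y_0=\log\sum_{s\in\mathcal L}\exp\big\{W(s)-2q\|Bs\|^2-c(s)\big\}.
$$
The term $s=0$ shows that $Y_0\ge0$, and Jensen's inequality gives $\E Y_0\le\eta d$. By definition,
\begin{equation}
\label{eq_union}
W(s)\le2q\|Bs\|^2+c(s)+Y_0\qquad\text{for all }s\in\mathcal L .
\end{equation}

\noindent Step 4: Sampling.
\\
Fix $O$ and $e\in\mathcal E(O)$. Let $v\in\mathcal L$ be obtained by rounding each entry of $Pe$ towards zero to a multiple of $\delta$. Then
\begin{equation}
\label{eq_round}
\|\cS_\delta(Pe)\|\le\|v\|,\qquad\delta\|v\|_1\le\|v\|^2\le\langle v,Pe\rangle .
\end{equation}
For $i$ in the support of $v$, put $\pi_i=1$ if $i$ is bad, and $\pi_i=1/\lceil1/(r\sqrt{\ell_i})\rceil$ if $i$ is good. In the second case $r\sqrt{\ell_i}/2\le\pi_i\le r\sqrt{\ell_i}$. Independently over $i$, let $s_i=v_i/\pi_i$ with probability $\pi_i$, and $s_i=0$ otherwise. Then $s\in\mathcal L$ has mean $v$. Writing $\E'$ for the expectation over $s$,
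\begin{align*}
\E'\|(B(s-v))_O\|^2&\le\sum_{i\ \rm good}\frac{v_i^2}{\pi_i}\,r^2\sqrt{\ell_i}\le2r\|v\|^2,\\
\E'\|Bs\|^2&\le\|Bv\|^2+\sum_{i\ \rm good}\frac{v_i^2\ell_i}{\pi_i}\le6r^{-6}\|v\|^2 .
\end{align*}
To bound $\E'c(s)$, use $\eta\ge\ell_ir^{7m+7}$ and $|v_i|\ge\delta$. A good row contributes at most
$$
r\sqrt{\ell_i}\,\log\frac{16v_i^2}{\delta^2r^{7m+9}\ell_i^3}\le Cr\log(1/r)\,v_i^2 ,
$$
because $\sqrt{\ell}\log(1/\ell)\le1$. A bad row has $\ell_i>r^4$. Since $\log t\le rt+\log(1/r)$, it contributes at most $rv_i^2+C\log(1/r)$.

Combining these bounds with \eqref{eq_union}, there is a realization $s$ for which
$$
\|(B(s-v))_O\|^2+W(s)\le G^2:=\kappa^2\|v\|^2+Y_2 .
$$
Here $\kappa^2=C_1r\log(1/r)$ and $Y_2=Y_0+C_1n_{\rm bad}\log(1/r)$, where $C_1\ge1$ depends only on $m$. The variable $Y_2$ does not depend on $e$, and Steps 2 and 3 give $\E Y_2\le Chq^{m+1}d$.

\medskip
\noindent Step 5: Conclusion.
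\\
Let $J=\{j\in O:|(Bs)_j|>1\}$ and $e'=e-e_J$. Then $|J|\le G^2$ and $\|(Bv)_{O\setminus J}\|\le2G$. By \eqref{eq_round},
\begin{align*}
\|v\|^2&\le\langle v,Pe_J\rangle+\langle v,Ne'\rangle+\langle Bv,e'\rangle\\
&\le G\|v\|+\sum_i|v_i|A_i+2G\|e\|\\
&\le G\|v\|+\tfrac12\|v\|^2+Y_1\|v\|+2G\|e\| .
\end{align*}
If $Y_2\ge\kappa^2\|v\|^2$, then $\|v\|\le\sqrt{Y_2}/\kappa$. Otherwise $G\le2\kappa\|v\|$, and for $\kappa\le1/8$ the last display gives $\|v\|\le16\kappa\|e\|+4Y_1$. For small $q$ we have $16\kappa\le q^{1/15}$ and $\kappa^2\ge q$. The lemma follows with $Z=4Y_1+\sqrt{Y_2}/\kappa$.
\end{proof}

\begin{lemma}
\label{lm_base}
Let $h\le1/2592$, and let $O$ be $q$-sparse with $q\le10^{-5}$. There is a random variable $Z_*\ge0$ with $\E Z_*^2\le Chd$, for a universal $C$, such that $\|Pe\|\le\|e\|/8+Z_*$ for all $e\in\mathcal E(O)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_base}]
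Let $\phi(t)=1-\exp(-t^2)$ and $\zeta_j=\mathbf 1\{j\in O\}$, and put
$$
\Psi(v)=\sum_j(\zeta_j-\E\zeta_j)\phi(v_j)-q\sum_j\phi(v_j)^2 .
$$
Since $\exp(t)\le1+t+t^2$ on $[-1,1]$, we have $\E\exp\Psi(v)\le1$ for each $v$. Let $G\sim N(0,\lambda^2P)$ with $\lambda=36$, and put $Y_0=\log\E_G\exp\Psi(G)-\E_G\Psi(G)$. By Jensen's inequality, $Y_0\ge0$ and $\E Y_0\le q\sum_j\E G_j^4\le3\lambda^4hd$.

For $v\in V$, the Kullback--Leibler divergence between the laws of $v+G$ and $G$ is $\|v\|^2/(2\lambda^2)$. The Donsker--Varadhan inequality gives
\begin{equation}
\label{eq_dv}
\E_G\Psi(v+G)-\E_G\Psi(G)\le\|v\|^2/(2\lambda^2)+Y_0 .
\end{equation}
With $t_j=1+2\lambda^2\ell_j\in[1,2]$, a Gaussian integral gives
$$
\E_G\phi(v_j+G_j)-\E_G\phi(G_j)=t_j^{-1/2}\big(1-\exp(-v_j^2/t_j)\big)\in\big[\tfrac14\min(v_j^2,1),\,v_j^2\big].
$$
Also $\phi(v_j+G_j)^2\le8v_j^2+8G_j^4$. Put $W(v)=\sum_{j\in O}\min(v_j^2,1)$. The left side of \eqref{eq_dv} is then at least $W(v)/4-9q\|v\|^2-24\lambda^4hd$. Hence, with $Y=4Y_0+96\lambda^4hd$,
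$$
W(v)\le\|v\|^2/18^2+Y\qquad\text{for all }v\in V.
$$
Now let $v=Pe$. Splitting the indices according to whether $|v_j|\le1$ gives
$$
\|v\|^2=\langle v,e\rangle\le\sqrt{W(v)}\,(\|e\|+\|v\|).
$$
If $\|v\|>18\sqrt Y$, then $\sqrt{W(v)}\le\|v\|/9$, and so $\|v\|\le\|e\|/8$. Take $Z_*=18\sqrt Y$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_eff}]
Constants may depend on the noise law, $K$ and $\chi$. Call a random vector or scalar \emph{negligible} if its expected squared norm is $o(d)$. Let $p_k=\Pro(|\epsilon_1|\le4\tau_k)=\E\psi_{4\tau_k}'(\epsilon_1)>0$, and put
\begin{equation}
\label{eq_z}
z=P\psi_{4K}(\epsilon)/p_0 .
\end{equation}
By \eqref{eq_fourth}, $\E z_j^4\le C\ell_j^2$.

\medskip
\noindent Step 1: Each term of $\Gamma(z)$ is negligible.
\\
By Lemma \ref{lm_taylor} below, for fixed $k$ the vector $P\psi_{4\tau_k}(\epsilon-z)$ differs negligibly from $P\psi_{4\tau_k}(\epsilon)-p_kz$. For $k=0$ the latter vanishes, so the first term of $\Gamma(z)$ is negligible. For general $k$ it is the image under $P$ of a vector with bounded, independent, symmetric entries. By \eqref{eq_soft} and \eqref{eq_fourth}, its soft-thresholding at $\tau_k/4$ is negligible. The variables $Z_*$, $Z_k$ and $\|z\|_4^2$ have second moments $O(hd)$. Thus every $b_k(z)$ is negligible.

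\medskip
\noindent Step 2: Summation over the levels.
\\
For $\tau=\tau_k$ write $P\psi_{4\tau}(\epsilon-z)=P\psi_{4\tau}(\epsilon)-z+Pe$, where $e=z+\psi_{4\tau}(\epsilon-z)-\psi_{4\tau}(\epsilon)$. We have $|e_j|\le|z_j|$, and $e_j=0$ unless $|\epsilon_j|>\tau$ or $|z_j|>\tau$. Hence
$$
\E e_j^2\le(q_k\E z_j^4)^{1/2}+\E z_j^4/\tau^2\le C\ell_j\tau^{-\alpha/2}.
$$
Together with \eqref{eq_moments} and $\|\cS_{\tau/8}(z)\|\le8\|z\|_4^2/\tau$, this gives $\E b_k(z)^2\le Cd\,\tau_k^{-\alpha/2}$ for all $k$. By Minkowski's inequality and dominated convergence in $k$, $\Gamma(z)$ is negligible. Since $1/n\le h$, \eqref{eq_master} shows that $X(\widehat\beta-\beta^*)-z$ is negligible.

\medskip
\noindent Step 3: The final step.
\\
Since $\chi$ is Lipschitz, $X(\widetilde\beta-\beta^*)$ differs negligibly from $z+P\chi(\epsilon-z)/\E\chi'(\epsilon_1)$. By Lemma \ref{lm_taylor}, this differs negligibly from $P\chi(\epsilon)/\E\chi'(\epsilon_1)$. None of these bounds involves $\beta^*$. Finally, $\E\|P\chi(\epsilon)\|^2=d\,\E\chi(\epsilon_1)^2$. For the Student score under $t_\nu$ noise, both $\E\chi^2$ and $\E\chi'$ equal the Fisher information $(\nu+1)/(\nu+3)$.
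\end{proof}

\begin{lemma}
\label{lm_taylor}
In the setting of Theorem \ref{thm_eff}, let $z$ be given by \eqref{eq_z}. For every odd Lipschitz function $\chi$, the vector $P\chi(\epsilon-z)-P\chi(\epsilon)+\E\chi'(\epsilon_1)\,z$ is negligible.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_taylor}]
The vector equals $P\rho-PDz$. Here $\rho_j=\chi(\epsilon_j-z_j)-\chi(\epsilon_j)+\chi'(\epsilon_j)z_j$, and $D$ is diagonal with entries $D_j=\chi'(\epsilon_j)-\E\chi'(\epsilon_j)$.

Let $\omega(t,s)=\sup_{0<|u|\le s}|\chi(t-u)-\chi(t)+\chi'(t)u|/|u|$. This is bounded and tends to zero with $s$ for almost every $t$. Taking $s=h^{1/4}$, we get, uniformly in $j$,
$$
\E\rho_j^2\le(\E z_j^4)^{1/2}\big(\E\omega(\epsilon_1,s)^4+C\,\Pro(|z_j|>s)\big)^{1/2}=o(1)\,\ell_j .
$$
So $P\rho$ is negligible.

Write $z=P\xi$ with $\xi=\psi_{4K}(\epsilon)/p_0$. The matrix $D$ depends only on the absolute values of the errors. Averaging over their signs gives
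$$
\E[D_jD_kz_jz_k]=\sum_lP_{jl}P_{kl}\,\E[D_jD_k\xi_l^2].
$$
This vanishes for $j\neq k$, since one of $D_j,D_k$ is then centred and independent of the other factors. Therefore $\E\|PDz\|^2=\sum_j\ell_j\E[D_j^2z_j^2]\le Chd$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_free}]
Put $g=h_\alpha/4$. The weighted design has leverages at most $h_\alpha$ and rank at most $d$, and the errors $\sqrt{w_i}\epsilon_i$ satisfy Assumption \ref{as}. Theorem \ref{thm_main}, applied conditionally on the design, gives
\begin{equation}
\label{eq_weighted}
\E\,\Delta^\top A_w\Delta\le C_\alpha d .
\end{equation}
(This is trivial if $A_w=0$.) By Lemma \ref{lm_weights} below, $w$ dominates every $g$-admissible vector and has at most $d/g$ entries smaller than one. This proves (a).

For (b) we construct a $g$-admissible vector whose Gram matrix dominates a truncated population covariance.

\medskip
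\noindent Step 1: The first half of the sample.
\\
Let $k=\lfloor n/2\rfloor$. Give the first $k$ rows their greatest $g$-admissible weights, and let $M_k$ be their weighted Gram matrix. For a matrix $M\succeq0$ put $v_M(x)=\inf\{s\ge0:xx^\top\preceq sM\}$. This equals $x^\top M^+x$ on the range of $M$ and is infinite elsewhere. We claim that
\begin{equation}
\label{eq_first}
\E\min\{1,v_{M_k}(x)/g\}\le\frac{4d}{g(k+1)} .
\end{equation}
We may take $x=x_{k+1}$. Let $\bar w$ be the greatest $(g/2)$-admissible vector for the first $k+1$ rows, $\bar A$ its Gram matrix, and $\bar\ell$ the weighted leverage of row $k+1$. By exchangeability and Lemma \ref{lm_weights},
$$
\Pro(\bar w_{k+1}<1)\le\frac{2d}{g(k+1)},\qquad\E\bar\ell\le\frac d{k+1}.
$$
If $\bar w_{k+1}=1$, then $\bar A-x_{k+1}x_{k+1}^\top\succeq\bar A/2$. The first $k$ entries of $\bar w$ are then $g$-admissible. So $M_k\succeq\bar A/2$ and $v_{M_k}(x_{k+1})\le2\bar\ell$. This proves \eqref{eq_first}.

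\medskip
\noindent Step 2: A matrix supermartingale.
\\
Let $\mathcal G=\{x:v_{M_k}(x)\le g\}$. We work in the range of $M_k$, which contains $\mathcal G$. For $k\le t<n$ define
$$
a_t(x)=\frac{g\,\mathbf 1\{x\in\mathcal G\}}{g+v_{M_t}(x)},\qquad H_t=\E_x[a_t(x)xx^\top],
$$
$$
M_{t+1}=M_t+a_t(x_{t+1})x_{t+1}x_{t+1}^\top-\tfrac12H_t .
$$
We have $a_t(x)xx^\top\preceq gM_t$ for all $x$. Hence $H_t\preceq gM_t$, and every $M_t$ is positive definite on this space.

Condition on $x_1,\dots,x_t$ and choose coordinates in which $M_t$ is the identity ${\rm Id}$. The increment $U=M_{t+1}-{\rm Id}$ satisfies
$$
U\succeq-\tfrac12{\rm Id},\qquad\E U=\tfrac12H_t,\qquad\E U^2\preceq gH_t .
$$
Since $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$, and $g\le1/4$, we get $\E M_{t+1}^{-1}\preceq{\rm Id}$. Thus $M_t^{-1}$ is a supermartingale in the semidefinite order.

Now $1-a_t(x)\le\mathbf 1\{x\notin\mathcal G\}+\mathbf 1\{x\in\mathcal G\}v_{M_t}(x)/g$. For an independent point $x$, the supermartingale property and \eqref{eq_first} give
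\begin{equation}
\label{eq_missed}
\E[1-a_t(x)]\le\E\min\{1,v_{M_k}(x)/g\}\le\frac{8d}{gn}.
\end{equation}

\noindent Step 3: Conclusion.
\\
Let $w^\circ$ consist of the weights of Step 1 followed by $a_k(x_{k+1}),\dots,a_{n-1}(x_n)$. Then $A_{w^\circ}\succeq M_t$ for all $t$, so $w^\circ$ is $g$-admissible. Therefore
$$
A_w\succeq A_{w^\circ}=M_n+\frac12\sum_{t=k}^{n-1}H_t\succeq\frac12\sum_{t=k}^{n-1}H_t .
$$
For every $t$ we have $\min\{(x^\top\Delta)^2,1\}\le a_t(x)(x^\top\Delta)^2+1-a_t(x)$. Average over the $n-k\ge n/2$ values of $t$ and use \eqref{eq_missed}:
$$
\E\min\{(x^\top\Delta)^2,1\}\le\frac4n\,\E\,\Delta^\top A_w\Delta+\frac{8d}{gn}.
$$
Now \eqref{eq_weighted} gives (b).
\end{proof}

The existence of admissible weights with few entries below one is due to \cite{cohen}. We include a proof, since we also need maximality and a polynomial-time construction.

\begin{lemma}
\label{lm_weights}
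(a) For every design and $g>0$ there is a coordinatewise greatest $g$-admissible vector. At most $d/g$ of its entries are smaller than one.
\\
(b) The weights of Section \ref{sc_weights} dominate every $(h_\alpha/4)$-admissible vector.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_weights}]
(a) The admissible vectors form a nonempty compact set that is closed under coordinatewise maxima. So the maximizer of $\sum_iw_i$ is its greatest element.

The same holds for the relaxed constraints $w_ix_i^\top(A_w+\lambda\,{\rm Id})^{-1}x_i\le g$ with $\lambda>0$. At their greatest solution, every row with $w_i<1$ satisfies its constraint with equality, since otherwise $w_i$ could be raised. The left sides sum to at most $d$, so there are at most $d/g$ such rows. A limit point as $\lambda\to0$ is $g$-admissible and has at most $d/g$ entries below one. The greatest element dominates it.

\medskip
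\noindent (b) Let $w^0$ be $(h_\alpha/4)$-admissible. We first find an $(h_\alpha/2)$-admissible $w'\ge w^0$ whose nonzero entries are at least $\Theta^{-n}$.

List $1$ and the distinct positive entries of $w^0$ as $1=\omega_0>\omega_1>\cdots$. Call $k$ a \emph{gap} if $\omega_k/\omega_{k+1}>\Theta$. Obtain $w'$ by keeping $\omega_0=1$ and raising the other positive values so that the ratio at each gap becomes $\Theta$ and all other consecutive ratios are unchanged. Then $w^0\le w'\le1$, and the nonzero entries of $w'$ are at least $\Theta^{-n}$.

By the Cauchy--Binet formula, the weighted leverage of row $i$ is the probability that $i$ belongs to a random basis $B$ of the positively weighted rows, drawn with mass proportional to $\det(X_BX_B^\top)\prod_{j\in B}w_j$. Call $B$ \emph{greedy} if, for every gap $k$, it contains a basis of the rows with $w^0_j\ge\omega_k$. The ratio $\prod_{j\in B}w'_j/w^0_j$ is the same for all greedy bases. So the laws of $B$ under $w^0$ and $w'$ agree conditionally on $B$ being greedy.

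In a basis that is not greedy, a row below some gap can be exchanged for a row above it. This multiplies the mass by at least $\Theta/\Lambda$ under either weighting. Each basis arises from at most $n^2$ others by one exchange. So non-greedy bases have probability at most $n^2\Lambda/\Theta=h_\alpha/4$ under both laws. The leverages under $w^0$ and $w'$ therefore differ by at most $h_\alpha/4$, and $w'$ is $(h_\alpha/2)$-admissible.

It remains to check that the procedure preserves $w\ge w'$. Suppose that $w\ge w'$ and $w_i<2w_i'$. Then
$$
w_ix_ix_i^\top\preceq2w_i'x_ix_i^\top\preceq h_\alpha A_{w'}\preceq h_\alpha A_w,
$$
so row $i$ is not selected. Hence a halved weight is still at least $w_i'$. If it is below $\Theta^{-n}$, then $w_i'=0$, and setting it to zero also preserves the inequality.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr_lower}]
(a) Let $n=\lceil1/\alpha\rceil<2/\alpha$, and let $X$ be a column of ones, so that $h=1/n\le\alpha$. Take $t_\nu$ noise with $\alpha<\nu<2/n$. For $t\ge1$, the densities of $y$ under $\beta^*=0$ and $\beta^*=t$ are both at least $c\,t^{-(\nu+1)n}$ on $[0,t]^n$. Since $b^2+(b-t)^2\ge t^2/2$ for every $b$, the two risks of any estimator sum to at least $c\,t^{2-\nu n}/2$. This tends to infinity with $t$.

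(b) In orthonormal coordinates of $V$, the Fisher information matrix is $J\,{\rm Id}$ with $J=(\nu+1)/(\nu+3)$. Give the coordinates independent $N(0,s^2)$ priors. By the van Trees inequality \cite{gill}, each coordinate has Bayes risk at least $1/(J+s^{-2})$. Sum over the coordinates and let $s\to\infty$.
\end{proof}

\end{document}
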